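# Local Intrinsic Dimensionality under a Single Random Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Houle and Kawarabayashi bounded the local intrinsic dimensionality (LID) of a distance distribution after random projection to $t$ dimensions. Their bounds concern an average over projections, in the limit of vanishing radius. In this theoretical paper, we prove bounds that hold with high probability for one projection applied to all of the data, and for neighborhoods of positive size. If the original LID is $d\le t-1$, then the reciprocal of the LID of a small neighborhood changes by $O(t^{-1/2})$. This rate is optimal among all data-independent linear maps, as is its dependence on the failure probability. It follows that $\Theta(d^2\varepsilon^{-2}\ln(1/\delta))$ dimensions are necessary and sufficient for relative error $\varepsilon$ with probability $1-\delta$. The change is bounded for every $d<t$, and can be unbounded for every $d\ge t$. We also prove a one-sided bound for arbitrary sets of $n$ points, with an unavoidable term of order $(\ln\ln n)/t$.

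## 1 Introduction

Similarity search, clustering and outlier detection are often carried out on data whose dimension has first been reduced. Random projection is a popular method of reduction, since it can be chosen without inspecting the data. By the Johnson-Lindenstrauss (JL) lemma [2, 13], a target dimension of order $\varepsilon^{-2}\ln n$ preserves the distances among $n$ points to within a factor of $1\pm\varepsilon$ (see [12, 15] for the optimal dependence). This guarantee weakens as the data set grows, and so it is natural to seek one that depends on intrinsic dimensionality instead.

The local intrinsic dimensionality (LID) model [7, 8] describes the data near a reference point through the cumulative distribution function $F$ of the distance to that point. The LID value $d=\mathrm{ID}^*_F$ is the exponent at which $F$ grows near zero. Its reciprocal measures how well distances discriminate among near neighbors. No manifold structure is assumed, and the directions in which the neighbors lie are unrestricted.

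Houle and Kawarabayashi [9] studied the LID after a uniform random projection to $t$ dimensions. Their main theorem, which assumes that the projected LID exists, can be written as

$$\frac1d\;\le\;\frac1{\mathrm{ID}^*_{F_\perp}}\;\le\;\frac1d+\frac1t . \tag{1}$$

Here $F_\perp$ is the distance distribution averaged over all projections, as if each data point were given its own independent map. For this averaged distribution, the exact value $\min\{d,t\}$ is essentially known from the theory of regular variation [3, 4]. In applications, however, one map is drawn and applied to every point, and the LID is measured over a neighborhood of positive size. Neither (1) nor its exact form covers this situation.

Our main contribution is a counterpart of (1), optimal up to constant factors, for a single projection $\psi$. Let $\widehat{\mathrm{ID}}_\psi(p)$ be the population value of the maximum likelihood estimator of LID, taken over the projected neighborhood of probability $p$. For $0<d\le t-1$ and each sufficiently small $p$, we prove that with probability at least $1-\delta$,

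$$\frac1d-7\sigma\;\le\;\frac1{\widehat{\mathrm{ID}}_\psi(p)}\;\le\;\frac1d+39\sigma,\qquad\text{where}\quad \sigma=\sqrt{\frac{\ln(4/\delta)}t}+\frac{\ln(4/\delta)}t . \tag{2}$$

No data-independent linear map achieves a smaller order of error. Thus, although (1) gives stability of the averaged distribution once $t\gg d$, the threshold for a single projection is $t\gg d^2$. A second threshold occurs at $t=d$, where the error ceases to be bounded.

Earlier results for a single projection concern other quantities or need stronger assumptions. Mattila [17] and Hunt and Kaloshin [10] treat Hausdorff and pointwise dimension under almost every linear map. These exponents ignore constant factors in the measure of a ball, and so they do not control the LID. Hegde, Wakin and Baraniuk [5] show that a global estimate of dimension is preserved for data on a well-conditioned manifold. Indyk and Naor [11] preserve approximate nearest neighbors in sets of bounded doubling dimension, and Narayanan et al. [18] preserve minimum spanning trees in such sets, with a $\ln\ln n$ term in the target dimension. The LID at a point places no bound on the doubling dimension. Sao [19] analyzes distances and neighbor rankings for Gaussian data.

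Section 2 reviews the LID model and the averaged distribution. Section 3 states and proves the bounds for a single projection, together with the matching constructions. Section 4 discusses their implications.

## 2 Local Intrinsic Dimensionality

### 2.1 The LID of a Point and of a Neighborhood

Throughout, distance distributions satisfy $F(0)=0$. We call $F$ *smooth* if it is positive and continuously differentiable on some interval $(0,\epsilon)$.

**Definition 1 ([7, 8]).** *For smooth $F$, let $\mathrm{ID}_F(z)\triangleq zF'(z)/F(z)$. The* local intrinsic dimensionality *is $\mathrm{ID}^*_F\triangleq\lim_{z\to0^+}\mathrm{ID}_F(z)$, if this limit exists.*

Integrating $(\ln F)'(z)=\mathrm{ID}_F(z)/z$ gives the following growth bounds.

**Theorem 1 ([7]).** *If $F$ is positive and continuously differentiable on $[z_1,z_2]\subset(0,\infty)$, and $a\le\mathrm{ID}_F\le b$ there, then $(z_2/z_1)^a\le F(z_2)/F(z_1)\le(z_2/z_1)^b$.*

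After a single projection, the limit in Definition 1 can fail to exist almost surely (see Section 3.4). We therefore work with the quantity through which LID is usually estimated, which needs no smoothness. Write $y_+=\max\{y,0\}$, $y_-=(-y)_+$ and $\ln_+y=(\ln y)_+$.

**Definition 2.** *For $0<p<1$, let $r_F(p)\triangleq\inf\{z:F(z)\ge p\}$, and*

$$H_F(p)\;\triangleq\;\frac1p\int_0^p\ln\frac{r_F(p)}{r_F(s)}\,ds\;=\;\frac1p\int\ln_+\frac{r_F(p)}z\,dF(z).$$

*The* LID of the neighborhood of probability $p$ *is $\widehat{\mathrm{ID}}_F(p)\triangleq1/H_F(p)$.*

The value $H_F(p)$ is unchanged when all distances are rescaled. For the empirical distribution of distances $r_1\le\dots\le r_n$, we have $H_F(k/n)=\frac1k\sum_{i\le k}\ln(r_k/r_i)$. In that case $\widehat{\mathrm{ID}}_F$ is the Hill, or maximum likelihood, estimator [1, 6, 16].

If $F$ is smooth with $\mathrm{ID}^*_F=d\in(0,\infty)$, then for small $p$,

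$$H_F(p)=\frac1p\int_0^{r_F(p)}\frac{F(z)}z\,dz=\frac1p\int_0^{r_F(p)}\frac{dF(z)}{\mathrm{ID}_F(z)} . \tag{3}$$

Thus $\widehat{\mathrm{ID}}_F(p)$ is the harmonic mean of $\mathrm{ID}_F$ over the neighborhood, and it tends to $d$ as $p\to0$.

### 2.2 The Averaged Distribution

When a unit vector of $\mathbb R^m$ is projected onto a uniformly random subspace of dimension $t<m$, its squared length has the distribution $\mathrm{Beta}(t/2,(m-t)/2)$. The length therefore has density $f(s)=cs^{t-1}(1-s^2)^{(m-t-2)/2}$ on $(0,1)$, and the distribution studied in [9] is $F_\perp(r)=\int_0^1F(r/s)f(s)\,ds$.

The next statement is known for indices of regular variation [4, Eq. (4.1)], with the case $d=t$ going back to [3]. We verify it for Definition 1 only for the sake of comparison. It is not used in later proofs.

**Theorem 2.** *If $F$ is smooth and $\mathrm{ID}^*_F=d<\infty$, then $\mathrm{ID}^*_{F_\perp}$ exists and equals $\min\{d,t\}$.*

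**Proof:** Fix a small $\eta>0$, and let $I_\eta=\int_\eta^\infty F(z)z^{-t-1}dz$ and $G(r)=\int_{r/\eta}^1F(r/s)f(s)\,ds$. Substituting $z=r/s$ in the remaining part of $F_\perp$ and differentiating, we find that as $r\to0$,

$$F_\perp(r)=G(r)+(cI_\eta+o(1))\,r^t,$$

$$rF_\perp'(r)=\int_{r/\eta}^1\mathrm{ID}_F(r/s)F(r/s)f(s)\,ds+\big(ctI_\eta-cF(\eta)\eta^{-t}+o(1)\big)r^t .$$

If $I_0=\infty$, then $d\le t$ by Theorem 1, and $G(r)/r^t\to\infty$ by Fatou's lemma. Every limit point of $\mathrm{ID}_{F_\perp}$ then lies between the infimum and supremum of $\mathrm{ID}_F$ on $(0,\eta]$. Letting $\eta\to0$ gives the limit $d$.

If $I_0<\infty$, then $d\ge t$, and $F(z)=o(z^t)$ by monotonicity. Splitting the integral for $G$ at $s=1/2$ shows that $\limsup_{r\to0}G(r)/r^t\le2c(I_0-I_\eta)$. Letting $\eta\to0$ gives $F_\perp(r)\sim cI_0r^t$ and $rF'_\perp(r)\sim ctI_0r^t$. □

## 3 Intrinsic Dimensionality after a Single Projection

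Place the reference point at the origin. Let $\mu$ be a probability measure on $\mathbb R^m\setminus\{0\}$, and let $F(z)=\mu\{x:\|x\|\le z\}$. For a linear map $\Phi$, let $F_\Phi(z)=\mu\{x:\|\Phi x\|\le z\}$, and write $H_\Phi=H_{F_\Phi}$ and $\widehat{\mathrm{ID}}_\Phi=1/H_\Phi$.

Let $\psi=\sqrt{m/t}\,P_V$, where $P_V$ is the orthogonal projection onto a uniformly random subspace $V$ of dimension $1\le t<m$. By Fubini's theorem, $F_\psi(0)=0$ almost surely. For $0<\delta<1$, we set

$$\ell=\ln(4/\delta)>1,\qquad\sigma=\sqrt{\ell/t}+\ell/t .$$

Our main result assumes nothing about $\mu$ beyond its distance distribution.

**Theorem 3.** *Let $F$ be smooth, with $\mathrm{ID}^*_F=d\in(0,t)$. There is a $p_0>0$, depending only on $F$, $t$ and $\delta$, such that for each $p\le p_0$, with probability at least $1-\delta$,*

$$\frac1d-7\sigma\;\le\;\frac1{\widehat{\mathrm{ID}}_\psi(p)}\;\le\;\frac1d+26\sigma+\frac6t\ln\frac{8t}{t-d}.$$

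*If $d\le t-1$, the right-hand side is at most $1/d+39\sigma$.*

Theorem 3 will follow from a non-asymptotic statement, which controls the whole profile of distances within the neighborhood. For $0<s\le p$, let

$$\Delta(s)=\ln\frac{r_{F_\psi}(p)}{r_{F_\psi}(s)}-\ln\frac{r_F(p)}{r_F(s)},\qquad\text{so that}\qquad\frac1p\int_0^p\Delta(s)\,ds=H_\psi(p)-H_F(p).$$

**Theorem 4.**

*(a) Let $0<p<1$, $r=r_F(p)$ and $b>0$. Suppose that $F$ is positive and continuously differentiable on $(0,e^{2\sigma}r]$, with $b/2\le\mathrm{ID}_F\le b$ there, and that $F(z)\le p(z/r)^b$ for all $z\ge r$. Let $\Gamma=4+\log_2(1/p)$; if $b<t$, one may instead take $\Gamma=4t/(t-b)$. Then with probability at least $1-\delta$,*

$$-6\sigma\le H_\psi(p)-H_F(p)\le25\sigma+\frac6t\ln\Gamma\qquad\text{and}\qquad\frac1p\int_0^p|\Delta(s)|\,ds\le37\sigma+\frac6t\ln\Gamma .$$

*(b) Let $\mu$ be uniform on any set of $n$ non-zero points, and let $1\le k<n$. Then with probability at least $1-k\delta$,*

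$$H_\psi(k/n)\le H_F(k/n)+25\sigma+\frac6t\ln(4+\log_2n).$$

The final theorem gives the matching examples.

**Theorem 5.**

*(a) Let $d>0$ and $\delta<1/8$, and let $m$ be sufficiently large in terms of $t$ and $\delta$. For every random non-zero linear map $\Phi:\mathbb R^m\to\mathbb R^t$, there are a measure $\mu$ with $F(z)=z^d$ on $[0,1]$ and a sequence $p_\nu\to0$ such that $\mathbf{Pr}[H_\Phi(p_\nu)>1/d+\sigma/100]>\delta$ for all $\nu$.*

*(b) Let $d\ge t$ and $m=t+1$. There are a measure $\mu$ with $F(z)=z^d$ on $[0,1]$ and a sequence $p_\nu\to0$ such that $\mathbf{Pr}[H_\psi(p_\nu)\ge\nu]\ge1/2$ for all $\nu\ge1$.*

*(c) For $\delta$ and $m$ as in (a) and every $n\ge3$, some set of $n$ points has $H_F(2/n)=0$ and $\mathbf{Pr}[H_\psi(2/n)>\sigma/50]>\delta$. If $\ln n\ge10^8t^4$, some set of $n$ points in $\mathbb R^{t+1}$ has $H_F(2/n)=0$ and $\mathbf{Pr}[H_\psi(2/n)\ge(\ln\ln n)/(12t)]\ge1/2$.*

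When $\ln n<10^8t^4$, the last term in Theorem 4(b) is $O(\sigma)$. Hence, for $k=2$ and $\delta<1/8$, that bound has the optimal order for all $n$ and $t$.

**Corollary 1.** *Let $d\ge1$, $0<\varepsilon\le1/2$ and $\delta<1/8$. Consider the requirement that, for every $m$ and every $\mu$ with smooth $F$ and $\mathrm{ID}^*_F=d$,*

$$\mathbf{Pr}\big[\,|\widehat{\mathrm{ID}}_\Phi(p)-d|\le\varepsilon d\,\big]\ge1-\delta\quad\text{for each sufficiently small }p .$$

*Uniform projection meets this requirement if $t\ge156^2d^2\ell/\varepsilon^2$. No data-independent random linear map meets it if $t\le10^{-5}d^2\ell/\varepsilon^2$.*

**Proof:** In the first case, $d\le t-1$ and $39\sigma\le78\sqrt{\ell/t}\le\varepsilon/(2d)$, so Theorem 3 applies. In the second case, $\sigma/100\ge2\varepsilon/d$. The event in Theorem 5(a) then implies $\widehat{\mathrm{ID}}_\Phi(p_\nu)<d/(1+2\varepsilon)\le(1-\varepsilon)d$. □

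### 3.1 Random Projection

For $x\ne0$, let $S_x=\|\psi x\|/\|x\|$ and $Z_x=\ln S_x$. Their distributions do not depend on $x$, and we omit the subscript when only the distribution matters. As in [9], we begin with the tail bounds of Dasgupta and Gupta.

**Lemma 1 ([2, Lemma 2.2]).** *For $0<\beta<1$, $\mathbf{Pr}[S^2\le\beta]\le(\beta e^{1-\beta})^{t/2}$. For $\beta>1$, the same bound holds for $\mathbf{Pr}[S^2\ge\beta]$.*

Let $\omega(h)=h^2/(1+h)$. Since $e^{2h}\ge1+2h+2h^2$ and $e^{-2h}\ge(1-h)/(1+h)$, Lemma 1 implies that for all $h,s>0$,

$$\mathbf{Pr}[Z\ge h]\le e^{-t\omega(h)},\qquad\mathbf{Pr}[Z\le-h]\le e^{-t\omega(h)},\qquad\mathbf{Pr}[S\le s]\le(2s)^t. \tag{4}$$

The ratio $\omega(h)/h$ is increasing, and $\sigma^2\ge(\ell/t)(1+\sigma)$. Therefore

$$t\,\omega(h)\ge\ell h/\sigma\qquad\text{for }h\ge\sigma . \tag{5}$$

Tail bounds alone do not suffice for our purpose. When $d\gg\sqrt t$, the projected neighborhood may consist almost entirely of points from outside the original one, and we must show that few of these land far inside it. The next lemma does this by a change of measure. If a projection contracts $x$ and places it far inside a ball, then a slightly rotated projection has higher density and still places $x$ inside the ball. The radius of the ball is allowed to depend on the projection.

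**Lemma 2.** *Fix $x\ne0$. Let $\rho$ be a non-negative function of the projection such that $|\rho(\psi)-\rho(\psi')|\le2\|x\|\,\|\psi-\psi'\|$, in the operator norm. For $\beta\ge h>0$,*

$$\mathbf{Pr}\big[\|\psi x\|<e^{-h}\rho(\psi)\ \text{ and }\ Z_x<-\beta\big]\;\le\;\exp\!\Big(-\frac{th\beta}{3(1+\beta)}\Big)\,\mathbf{Pr}\big[\|\psi x\|<\rho(\psi)\big].$$

**Proof:** Let $\theta=x/\|x\|$, $v=P_V\theta/\|P_V\theta\|$ and $W=V\cap\theta^\perp$. Almost surely,

$$V=W\oplus\mathrm{span}(v),\qquad v=\theta\sin\phi+\eta\cos\phi,$$

where $0<\phi<\pi/2$ and $\eta$ is a unit vector orthogonal to both $\theta$ and $W$. The orthogonal maps that fix $\theta$ preserve $\phi$ and the law of $V$, and they act transitively on the pairs $(W,\eta)$. Hence $(W,\eta)$ is independent of $\phi$, and we condition on it.

Let $y=\ln\tan\phi$, and write $\psi_y$ and $S(y)=\sqrt{m/t}\,\sin\phi$ for the resulting values of $\psi$ and $S_x$. We have $d\phi/dy=\sin\phi\cos\phi$. By the Beta law of $\sin^2\phi$, the variable $y$ has a density $g(y)\propto\sin^t\phi\,\cos^{m-t}\phi$ on $\mathbb R$. Since $\|d(vv^\top)/d\phi\|=1$, differentiation gives

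$$(\ln g)'=t-m\sin^2\phi=t(1-S^2),\qquad0\le(\ln S)'\le1,\qquad\Big\|\frac{d\psi_y}{dy}\Big\|\le S .$$

Let $a=h/3$, and suppose that $y$ belongs to the event on the left-hand side. For $y\le z\le y+a$ we have $S(z)\le e^{z-y}S(y)$, and so $S(z)^2\le e^{2a-2\beta}\le e^{-\beta}\le1/(1+\beta)$. Consequently,

$$g(y+a)\ge g(y)\exp\!\Big(\frac{ta\beta}{1+\beta}\Big),\qquad\|\psi_{y+a}-\psi_y\|\le(e^a-1)S(y).$$

The second inequality, together with $e^{3a}\ge3e^a-2$, gives

$$\rho(\psi_{y+a})>\big(e^{3a}-2(e^a-1)\big)\|\psi_yx\|\ge e^a\|\psi_yx\|\ge\|\psi_{y+a}x\| .$$

Translation by $a$ thus maps the event on the left into the event on the right. Integrating the inequality for $g$, and then averaging over $(W,\eta)$, completes the proof. □

### 3.2 A Bound for Arbitrary Distributions

We now apply Lemma 2 with $\rho$ equal to the radius of a projected neighborhood. The true radius may be very sensitive to $\psi$, because of distant points. We therefore divide the data into shells, as is customary in the analysis of nearest neighbors [11], and for each shell we ignore all points beyond it.

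For $r=r_F(p)$, define the effective number of shells as

$$J=\sum_{j\ge1}\min\Big\{1,\ \frac{F(2^jr)}p\,2^{(2-j)t}\Big\}\;\ge\;1 .$$

Since $F\le1$, the terms with $j>2+\log_2(1/p)/t$ sum to at most $2$. Hence

$$J\le4+\log_2(1/p). \tag{6}$$

If $F(z)\le p(z/r)^b$ for all $z\ge r$, where $0<b<t$, then also

$$J\le\int_0^\infty\min\{1,2^{2t-y(t-b)}\}\,dy=\frac{2t+1/\ln2}{t-b}\le\frac{4t}{t-b}. \tag{7}$$

**Lemma 3.** *Let $\mu$ and $0<p<1$ be arbitrary, and let $r=r_F(p)$ and $R=r_{F_\psi}(p)$. With probability at least $1-e^{-\ell}$, either $R>e^{4\sigma}r$, or*

$$H_\psi(p)\le H_F(p)+25\sigma+\frac6t\ln J .$$

**Proof:** Rescale so that $r=1$. For $h\ge0$, let

$$N(h)=\mu\big\{x:\|\psi x\|<e^{-h}\min\{R,e^{4\sigma},\|x\|\}\big\}.$$

The set $\{x:\|\psi x\|<R\}$ has measure at most $p$, so $N(h)\le p$. If $R\le e^{4\sigma}$, each $x$ in this set satisfies

$$\ln\frac R{\|\psi x\|}\le4\sigma+\ln_+\frac1{\|x\|}+\ln_+\frac{\min\{R,\|x\|\}}{\|\psi x\|}.$$

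Integrating over the set shows that, whenever $R\le e^{4\sigma}$,

$$H_\psi(p)\le4\sigma+H_F(p)+\frac1p\int_0^\infty N(h)\,dh . \tag{8}$$

Let $A_0=\{x:\|x\|<1\}$, and let $A_j=\{x:2^{j-1}\le\|x\|<2^j\}$ for $j\ge1$. For $j\ge1$, define

$$\rho_j(\psi)=\inf\big\{z:\mu\{x:\|x\|<2^j,\ \|\psi x\|\le z\}\ge p\big\}.$$

This radius is finite, is at least $R$, and is $2^j$-Lipschitz in $\psi$. It therefore satisfies the hypothesis of Lemma 2 for every $x\in A_j$. Moreover, $\mu\{x\in A_j:\|\psi x\|<\rho_j(\psi)\}\le p$ for every $\psi$, and so

$$\int_{A_j}\mathbf{Pr}\big[\|\psi x\|<\rho_j(\psi)\big]\,d\mu(x)\le p . \tag{9}$$

Call $A_j$ *near* if $j=0$ or $2^{j-1}<e^{1+4\sigma}$, and *far* otherwise. There are at most $4+6\sigma$ near shells. Each contributes at most $pe^{-t\omega(h)/3}$ to $\mathbf E[N(h)]$. For $j=0$ this follows from (4) and $\mu(A_0)\le p$. For $j\ge1$ it follows from (9) and Lemma 2 with $\beta=h$.

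A point of a far shell $A_j$ that is counted by $N(h)$ has $S_x<2^{1-j}e^{4\sigma-h}\le e^{-h-1}$. By (9) and Lemma 2 with $\beta=h+1$, the shell contributes at most $pe^{-th/6}$. For $h\ge8\sigma$, the last bound of (4) shows that it also contributes at most $F(2^j)2^{(2-j)t}e^{-th/2}$. Taking the smaller bound for each far shell, and using (5) for the near shells, we obtain

$$\frac{\mathbf E[N(h)]}p\le(4+6\sigma)e^{-\ell h/(3\sigma)}+Je^{-th/6}\qquad\text{for }h\ge8\sigma .$$

Let $h_0=8\sigma+(6/t)\ln J$. Since $\ell\ge1$, $\sigma\le2\ell$ and $t\sigma\ge\max\{2,\ell\}$,

$$\mathbf E\Big[\frac1p\int_{h_0}^\infty N(h)\,dh\Big]\le(4+6\sigma)\frac{3\sigma}\ell e^{-8\ell/3}+\frac6te^{-\ell}\le(48e^{-5/3}+3)\,\sigma e^{-\ell}\le13\sigma e^{-\ell}.$$

By Markov's inequality and $N\le p$, the last term of (8) is at most $h_0+13\sigma$ with probability at least $1-e^{-\ell}$. □

### 3.3 Proofs of Theorems 3 and 4

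It remains to control the projected radius.

**Lemma 4.** *Under the hypotheses of Theorem 4(a), the radius $R=r_{F_\psi}(p)$ satisfies $\mathbf{Pr}[R>e^{4\sigma}r]\le e^{-\ell}$. If in addition $b\sigma\le1/2$, then $\mathbf{Pr}[R\le e^{-4\sigma}r]\le e^{-\ell}$.*

**Proof:** Rescale so that $r=1$. By continuity, $F(1)=p$.

For the first claim, let $q=F(e^{2\sigma})$ and $M_1=\mu\{x:\|x\|\le e^{2\sigma},\ \|\psi x\|>e^{4\sigma}\}$. Theorem 1 gives $q\ge pe^{b\sigma}$. If $R>e^{4\sigma}$, then $M_1>q-p\ge q(1-e^{-b\sigma})$. With $Y=(Z-2\sigma)_+$, Fubini's theorem and Theorem 1 yield

$$\mathbf E[M_1]=\mathbf E\big[q-F(e^{2\sigma-Y})\big]\le q\,\mathbf E\big[1-e^{-bY}\big]\le q(1-e^{-b\sigma})\,\mathbf E\big[\lceil Y/\sigma\rceil\big].$$

The last step uses the subadditivity of $y\mapsto1-e^{-by}$. By (4) and (5), $\mathbf E[\lceil Y/\sigma\rceil]\le\sum_{i\ge2}e^{-i\ell}\le e^{-\ell}$. Markov's inequality proves the claim.

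For the second claim, let $q=F(e^{-2\sigma})$ and $M_2=\mu\{x:\|x\|>e^{-2\sigma},\ \|\psi x\|\le e^{-4\sigma}\}$. Now $p\ge qe^{b\sigma}$, so $R\le e^{-4\sigma}$ implies $M_2\ge p-q\ge qb\sigma$. The hypotheses and Theorem 1 give $F(z)\le q(ze^{2\sigma})^b$ for all $z\ge e^{-2\sigma}$. With $Y=(-Z-2\sigma)_+$, it follows that

$$\mathbf E[M_2]\le q\,\mathbf E\big[e^{bY}-1\big]\le q\int_0^\infty be^{by}e^{-2\ell-\ell y/\sigma}\,dy\le2qb\sigma e^{-2\ell}.$$

Markov's inequality bounds the probability by $2e^{-2\ell}\le e^{-\ell}$. □

**Proof of Theorem 4:** For (a), again take $r=1$. Lemmas 3 and 4, with (6) and (7), show that with probability at least $1-2e^{-\ell}$,

$$\frac1p\int_0^p\Delta(s)\,ds\le25\sigma+\frac6t\ln\Gamma .$$

Since $|\Delta|=\Delta+2\Delta_-$ and $4e^{-\ell}=\delta$, it suffices to prove that with probability at least $1-2e^{-\ell}$,

$$\frac1p\int_0^p\Delta(s)_-\,ds\le6\sigma . \tag{10}$$

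We always have $\Delta(s)_-\le\ln(r_F(p)/r_F(s))$. By (3), the left-hand side of (10) is therefore at most $H_F(p)\le2/b$. This settles the case $b\sigma>1/2$.

If $b\sigma\le1/2$, Lemma 4 shows that with probability at least $1-e^{-\ell}$,

$$\Delta(s)_-\le4\sigma+\ln_+\frac{r_{F_\psi}(s)}{r_F(s)}\qquad\text{for all }s\le p .$$

The condition $r_F(s)\le z<r_{F_\psi}(s)$ is equivalent to $F_\psi(z)<s\le F(z)$. Hence

$$\begin{aligned}\int_0^p\ln_+\frac{r_{F_\psi}(s)}{r_F(s)}\,ds&=\int_0^\infty\big(\min\{F(z),p\}-F_\psi(z)\big)_+\frac{dz}z\\&\le\int_0^\infty\mu\big\{x:\|x\|\le\min\{z,1\},\ \|\psi x\|>z\big\}\frac{dz}z\\&=\int_{\|x\|\le1}(Z_x)_+\,d\mu\;\le\;p\sigma+\int_{\|x\|\le1}(Z_x-\sigma)_+\,d\mu .\end{aligned}$$

By (4) and (5), the last integral has expectation at most $p\sigma e^{-\ell}$. It is thus at most $p\sigma$ with probability at least $1-e^{-\ell}$, which proves (10).

For (b), apply (4) and (5) to each of the $k$ points nearest the origin. With probability at least $1-ke^{-\ell}$, all of them have $Z_x\le\sigma$, and then $R\le e^\sigma r$. Lemma 3 and (6) give the result, since $(k+1)e^{-\ell}\le k\delta$. □

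**Proof of Theorem 3:** Choose $d<b'<b<\min\{2d,(d+t)/2\}$, and then $\epsilon>0$ such that $b/2\le\mathrm{ID}_F\le b'$ on $(0,\epsilon]$. For small $p$, the radius $r=r_F(p)$ satisfies $e^{2\sigma}r\le\epsilon$, and Theorem 1 gives $F(z)\le p(z/r)^b$ on $[r,\epsilon]$. It also gives $p(\epsilon/r)^b\ge F(\epsilon)(\epsilon/r)^{b-b'}$, which exceeds $1$ for small $p$. The growth bound then extends to all $z\ge r$.

Theorem 4(a) now applies with $\Gamma=4t/(t-b)\le8t/(t-d)$. By (3), $|H_F(p)-1/d|\le\sigma$ for small $p$, and the stated bounds follow. For the final assertion, note that $(6/t)\ln(8t)\le13/\sqrt t\le13\sigma$. □

### 3.4 Proof of Theorem 5

In parts (a) and (b), $\mu$ is the law of $U^{1/d}\Theta(U)$, where $U$ is uniform on $(0,1]$ and $\Theta$ is a piecewise constant function with values in the unit sphere. Every such measure has $F(z)=z^d$ on $[0,1]$.

**Proof of (a):** We first find two directions that $\Phi$ is likely to stretch unequally. As in the JL lower bound of Kane, Meka and Nelson [14], we test the map on random vectors.

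Let $\xi,\xi'$ be independent standard Gaussian vectors in $\mathbb R^m$. Condition on $\Phi$, and take a $t$-dimensional subspace containing its row space. The component of a Gaussian vector in this subspace has independent length and direction. Therefore

$$\ln\frac{\|\Phi\xi'\|}{\|\Phi\xi\|}=T+T',$$

where $T$ is the logarithm of the ratio of two independent $\chi_t$ variables, and $T'$ is symmetric and independent of $T$.

The density of $T$ is proportional to $\cosh^{-t}z$. Integrating the derivative of $\tanh z\,\cosh^{-t}z$ over $\mathbb R$ gives $\mathbf E[\tanh^2T]=1/(t+1)$. For $y,z\ge0$ we have $\cosh(y+z)\le\cosh y\,\cosh z\;e^{y\tanh z}$. By Jensen's inequality,

$$\mathbf{Pr}[T>y]\ge\tfrac12\cosh^{-t}y\;\mathbf E\big[e^{-ty\tanh|T|}\big]\ge\tfrac12\exp\big(-t\min\{y,y^2/2\}-y\sqrt t\,\big).$$

For $y=\sigma/20$, both $t\min\{y,y^2/2\}$ and $y\sqrt t$ are at most $\ell/10$. Hence $\mathbf{Pr}[T+T'>\sigma/20]\ge\frac14e^{-\ell/5}$, which exceeds $\delta$ because $\delta<1/8$.

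As $m\to\infty$, the ratio $\|\xi'\|/\|\xi\|$ tends to $1$ in probability. For large $m$, averaging over $\xi$ and $\xi'$ therefore yields fixed unit vectors $u,u'$ such that $a=\|\Phi u\|$ and $a'=\|\Phi u'\|$ are almost surely positive, and

$$\mathbf{Pr}[\ln(a'/a)>\sigma/25]>\delta . \tag{11}$$

Let $q_j=4^{-j^2}$ for $j\ge0$. On $(q_{j+1},q_j]$, set $\Theta=u$ if $j$ is odd, and $\Theta=u'$ if $j$ is even. Take $p=2q_j$ with $j$ odd, and suppose that $a<a'$. Once $j$ is so large that $aq_{j-1}^{1/d}>a'p^{1/d}$, the projected neighborhood of probability $p$ is exactly $\{U\le p\}$, and its radius is $a'p^{1/d}$. Then

$$H_\Phi(p)=\frac1d+\frac{\mathbf{Pr}[U\le p,\ \Theta(U)=u]}p\,\ln\frac{a'}a\;\ge\;\frac1d+\frac38\ln\frac{a'}a . \tag{12}$$

By (11) and Fatou's lemma, $\mathbf{Pr}[H_\Phi(2q_j)>1/d+\sigma/100]>\delta$ for all large odd $j$. □

This example also explains the need for Definition 2. Under uniform projection, $a\ne a'$ almost surely. By (12), or its analogue for even $j$, $H_\psi(p)$ does not tend to $1/d$. Yet $F_\psi(z)/z^d$ is bounded above and below near zero, so $d$ is the only possible value of $\mathrm{ID}^*_{F_\psi}$. By (3), that limit almost surely does not exist.

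For the remaining constructions, let $m=t+1$. Up to scale, $\psi$ is the projection onto $w^\perp$ for a uniform unit vector $w$, and we use this unscaled map. A unit vector $u$ is projected to length $D(u,w)=\|uu^\top-ww^\top\|$. In particular, $D$ is symmetric and obeys the triangle inequality. Let

$$\mathrm{cap}(s)=\mathbf{Pr}[D(u,w)\le s]=c\int_0^sz^{t-1}(1-z^2)^{-1/2}dz,$$

where $c\ge2/\pi$. The ratio $\mathrm{cap}(s)/s^t$ is increasing on $(0,1]$, and

$$\frac{s^t}{2t}\le\mathrm{cap}(s)\le s^t,\qquad\mathrm{cap}(\lambda s)\le1.03\,\lambda^t\,\mathrm{cap}(s)\quad\text{if }\lambda\ge1\text{ and }\lambda s\le\tfrac15 . \tag{13}$$

The next lemma places distant points so that, for most $w$, one of them lands much closer to the origin than all the others. It is a randomized form of the familiar exhaustion of a space by successively smaller balls.

**Lemma 5.** *For $K>1$, let $\alpha=K^{-t}/20$, $B=\lceil3/\alpha\rceil$ and $M=20tK^B$. Let $I$ be the union of disjoint finite blocks $I_1,\dots,I_B$. Suppose that numbers $\Lambda_i\ge10$, $i\in I$, satisfy the following:*

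1. *For each $j$, the sum $\alpha_j=\sum_{i\in I_j}\mathrm{cap}(K^{-j}/\Lambda_i)$ lies in $[\alpha,2\alpha]$.*
2. *If $i'$ lies in a later block than $i$, then $\Lambda_{i'}\ge M\Lambda_i$.*

*Then there are a set $I'\subseteq I$ and unit vectors $u_i$ such that, with probability at least $0.6$ over $w$, some $j\ge1$ and $i\in I'$ satisfy*

$$\Lambda_iD(u_i,w)\le K^{-j},\qquad\Lambda_{i'}D(u_{i'},w)>K^{1-j}\quad\text{for all }i'\in I'\setminus\{i\}. \tag{14}$$

**Proof:** Let $\gamma=1/(20t)$, and let $s_i=K^{-j}/\Lambda_i$ for $i\in I_j$. If $i'$ lies in a later block than $i$, then

$$s_{i'}\le1/\Lambda_{i'}\le\gamma s_i . \tag{15}$$

Choose the $u_i$ independently and uniformly. Include $i'$ in $I'$ if $D(u_{i'},u_i)>(1+\gamma)s_i$ for every $i$ in every earlier block.

Fix $w$. Let $E_j$ be the event that $D(u_i,w)\le(1+2\gamma)s_i$ for some $i\in I_j$. Let $G_j\subseteq E_j$ be the event that some $i\in I_j$ has $D(u_i,w)\le s_i$, while every other $i'\in I_j$ has $D(u_{i'},w)>Ks_{i'}$.

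Suppose that $G_j$ occurs with witness $i$, and that none of $E_1,\dots,E_{j-1}$ occurs. For $i'$ in an earlier block, $D(u_{i'},w)>(1+2\gamma)s_{i'}$. This gives $\Lambda_{i'}D(u_{i'},w)>K^{1-j}$. By (15), it also gives $D(u_i,u_{i'})>(1+\gamma)s_{i'}$, so that $i\in I'$. For $i'\in I'$ in a later block, the triangle inequality and (15) give $D(u_{i'},w)>\gamma s_i\ge1/\Lambda_{i'}$. Thus (14) holds.

By (13),

$$\mathbf{Pr}[E_j]\le1.03\,e^{0.1}\alpha_j\le1.2\,\alpha_j,\qquad\mathbf{Pr}[G_j]\ge\alpha_j(1-1.03K^t\alpha_j)\ge0.8\,\alpha_j .$$

The blocks are independent, so (14) has probability at least

$$\sum_j\mathbf{Pr}[G_j]\prod_{j'<j}(1-\mathbf{Pr}[E_{j'}])\ge\frac23\Big(1-\prod_j(1-\mathbf{Pr}[E_j])\Big)\ge\frac23(1-e^{-2.4})>0.6 .$$

Averaging over $w$ yields a suitable fixed choice of the $u_i$. □

**Proof of (b):** Let $\Lambda_i=100(i/2)^{1/d}$ for $i\ge1$. Since $d\ge t$, (13) shows that for every $K>1$ and $j\ge1$, the series $\sum_i\mathrm{cap}(K^{-j}/\Lambda_i)$ diverges, while its terms tend to zero. Blocks satisfying the conditions of Lemma 5 can therefore be chosen one after another.

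We define $\Theta$ in stages, starting from $p_0=1$. At stage $\nu$, apply Lemma 5 with $K=2e^{2\nu}$. For each $i\in I'$, set $\Theta=u_i$ on the interval $(ip_\nu/2,(i+1)p_\nu/2]$. With $\tau=p_\nu^{1/d}/100$, the corresponding points have norms in $(\tau\Lambda_i,2\tau\Lambda_i]$.

Here $p_\nu$ is chosen small enough to meet two requirements. First, the new intervals lie in $(0,p_{\nu-1}/5]$, so that they are disjoint from all earlier ones. Second, with probability at least $0.95$, no point of an earlier stage is projected to within distance $\tau$ of the origin. This is possible because the earlier points lie on finitely many rays and are bounded away from zero. Outside the intervals of all stages, let $\Theta$ equal a fixed unit vector $e_1$.

Fix $\nu$. By (13), $D(e_1,w)>1/20$ with probability at least $0.95$. With probability at least $1/2$, this event, the event in the second requirement, and (14) all occur. Every point projected to within distance $\tau K^{1-j}$ then either belongs to the interval of the witness $i$, or has $U\le p_\nu/5$. Hence

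$$F_\psi(\tau K^{1-j})\le\frac{p_\nu}2+\frac{p_\nu}5<p_\nu,\qquad F_\psi(2\tau K^{-j})\ge\frac{p_\nu}2 .$$

It follows that $H_\psi(p_\nu)\ge\frac12\ln(K/2)=\nu$. □

**Proof of (c):** For the first assertion, take $u,u'$ from (11) with $\Phi=\psi$, and use the set $\{u,u',2u',\dots,(n-1)u'\}$. When $a<a'$, we have $H_\psi(2/n)=\frac12\ln(a'/a)$.

For the second assertion, let $h=(\ln\ln n)/(6t)$ and $K=e^h$. In Lemma 5, take $\Lambda_i=M^j$ for $i\in I_j$, and $|I_j|=\lceil\alpha/\mathrm{cap}((KM)^{-j})\rceil$. The first condition holds because $\mathrm{cap}((KM)^{-j})\le M^{-t}\le\alpha$, and the second is immediate.

By (13) and $\alpha B\le4$, we have $|I|+2\le18t(KM)^{Bt}$. Since $B\le61e^{th}$,

$$\ln(|I|+2)\le18t+20Bt^2+2B^2th\le10^4t^2e^{3th}=10^4t^2\sqrt{\ln n}\le\ln n .$$

Take the points $\Lambda_iu_i$ for $i\in I'$, together with $\pm10e_1$. Add multiples of $e_1$ of norm greater than $10$ until there are $n$ points. The two nearest points have equal norm, so $H_F(2/n)=0$. With probability at least $1/2$, both (14) and $D(e_1,w)>1/10$ hold. The two smallest projected distances then differ by a factor of more than $K$, and so $H_\psi(2/n)\ge h/2$. □

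## 4 Conclusion

The bounds of [9] suggest choosing a target dimension substantially larger than the LID at the locations of interest. Corollary 1 determines how much larger it must be when one projection is used for all of the data: in the worst case, it must grow as the square of the LID. The distribution that forces this lies on only two rays, and has $\mathrm{ID}_F(z)=d$ throughout $(0,1)$. The error arises because the direction of the neighbors changes with their distance, which no statistic of the original distances can reveal.

For $d<t\ll d^2$, relative accuracy may be lost, but the reciprocal of the LID still obeys the additive bounds of Theorem 3. For $t\le d$, the measured LID can approach zero along a sequence of neighborhood sizes, even though the averaged distribution has LID exactly $t$. On finite data, this last effect develops very slowly. By Theorem 4(b), a target dimension of order $\varepsilon^{-2}\ln(k/\delta)+\varepsilon^{-1}\ln\ln n$ ensures, with probability $1-\delta$, that projection raises the discriminability of a given $k$-nearest-neighbor set by at most $\varepsilon$.

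Some questions remain open. We have not optimized the constants, and we do not know the sharp rate at which the error grows when $t-d$ is smaller than $e^{-\sqrt t}$. Lemma 2 also relies on rotating the subspace continuously, so a different argument would be needed for sparse or discrete projection matrices.
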